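# The Order of the Samples Steers Batch Minimum-Norm Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The batch minimum-norm estimator replaces each batch of samples by one linear equation and returns the shortest solution of these equations. Its output therefore depends on which samples share a batch. We ask what can be achieved by choosing this partition while leaving the data untouched. For isotropic Gaussian features in the proportional overparametrized regime, we show that every partition gives an estimate close to one explicit sphere. Conversely, any target on this sphere that is chosen from the sufficient statistics and the parameter can be reached by solving an assignment problem in three dimensions. This yields the best and worst risks in closed form, and they are the same for all batch sizes $2\le b=o(n)$. The worst order restores the blowup at the interpolation point that batching was designed to remove. Steering requires both features and labels: a partition chosen from either alone has the same limiting risk as a fixed one. Below the interpolation point the sphere is replaced by a hyperplane, and reordering alone turns the shrunk estimator into optimally tuned ridge regression.

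## 1 Introduction

Minimum-norm interpolation is unstable when the number of parameters $p$ is close to the number of samples $n$ [2]. Stein Ioushua, Hasidim, Shayevitz and Feder [1] showed that batching removes this instability. Their *batch minimum-norm* (BMN) estimator summarizes each batch of $b$ samples by its minimum-norm solution, and then interpolates the $n/b$ summaries. They bounded its risk, optimized the bound over $b$, and proposed a shrunk version (SBMN) with lower risk.

That analysis fixes the partition in advance. Unlike minimum-norm or ridge regression, however, BMN is not a symmetric function of the samples, and whoever writes the data file decides which samples share a batch. One might expect this to be harmless. Within every small batch the feature vectors are nearly orthogonal, so all partitions have nearly the same local geometry. On the other hand, there are superexponentially many partitions. How far can the estimate be moved by reordering the samples? We answer this question exactly, and find that the order can matter much more than the batch size.

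### 1.1 Our Contribution

We work in the Gaussian model of [1], with $p/n\to\gamma$ and any batch size $2\le b=o(n)$.

For $\gamma>1$, we show that all partitions simultaneously give estimates near a sphere whose poles are the minimum-norm estimator and a matched filter. We then give a polynomial-time rule that steers BMN to a prescribed point of this sphere (Theorem 1). From this we obtain the exact best and worst risks, both for rules that see only the data and for an oracle that also knows the parameter (Theorem 2). None of these four risks depends on $b$.

We next show that a rule seeing only the features, or only the labels, cannot change the limiting risk, whatever its computational power. That common risk lies strictly between the extremes available to a rule that sees both (Theorem 3). Finally, for $\gamma<1$ only one linear constraint on the estimate survives, and a suitable order makes SBMN agree asymptotically with optimally tuned ridge regression (Theorem 4).

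The main step reduces the choice of a partition to matching two point clouds in $\mathbb R^3$. One cloud is computed from the data and the target. The other is synthetic and comes with a partition that has the required properties exactly. Both clouds are close to the standard Gaussian law in Wasserstein distance, so the partition can be carried from one to the other.

### 1.2 Ramifications

**Data-ordering attacks.** Shumailov et al. [3] demonstrated that control over batching can degrade stochastic gradient training and plant backdoors. For BMN we determine the exact strength of such an adversary and the information it needs. In particular, hiding either the labels or the features from the party that forms the batches protects the risk. An adversary with access to both can corrupt a chosen prediction without changing the limiting risk (Corollary 1).

**Curated aggregation.** In learning from aggregate responses, well-chosen bags can outperform random ones. Javanmard, Fahrbach and Mirrokni [4] cluster samples by predicted response and prove risk bounds for the result. Label-dependent bags are studied in [5]. Precise proportional asymptotics appear in [6], for bags that are independent of the data. These works concern other estimators. We know of no earlier study of data-dependent partitions for BMN.

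## 2 Organization

Sections 3–5 collect standard facts and define the model and the estimator. Section 6 states the results for $\gamma>1$, and Section 7 proves them. Section 8 treats $\gamma<1$, and Section 9 discusses limitations. Four technical lemmas are proved in the Appendix.

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one. Constants $C$ do not depend on $n$ or $b$.

A *partition* $\pi$ splits $\{1,\dots,n\}$ into $m=n/b$ batches of size $b$. For a vector or matrix with $n$ rows, the subscript $j$ selects the rows in batch $j$. For $u\in\mathbb R^n$, let
$$V_\pi(u)=\{z\in\mathbb R^n:\ z_j\in\mathbb R u_j\text{ for every }j\},$$
and let $P_u$ be the orthogonal projection onto this space.

### 3.2 Standard Facts

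**(F1)** [7, Corollary 5.35] Let $N\ge k$. With probability at least $1-2\exp(-s^2/2)$, all singular values of an $N\times k$ standard Gaussian matrix are within $\sqrt k+s$ of $\sqrt N$.

**(F2)** [8, Chapters 2 and 5] If $Z\sim\mathcal N(0,I/p)$ in any dimension and $\Pr(Z\in\mathcal G)\ge1/2$, then $\Pr(\operatorname{dist}(Z,\mathcal G)\ge s)\le\exp(-ps^2/2)$. Under the product of the uniform law on the unit sphere of $\mathbb R^p$ and $\mathcal N(0,\sigma^2I_n/p)$, sets $\mathcal B,\mathcal B'$ at distance at least $s$ satisfy $\Pr(\mathcal B)\Pr(\mathcal B')\le4\exp(-ps^2/C)$, where $C=C(\sigma)$.

**(F3)** [9] On $\mathbb R^3$, convergence in the Wasserstein distance $\mathcal W_2$ is equivalent to weak convergence together with convergence of second moments. Between two empirical measures on $n$ points, $\mathcal W_2$ is attained by a permutation.

## 4 Problem Setup

We observe $X$ and $Y=X\beta+W$. The matrix $X\in\mathbb R^{n\times p}$ has i.i.d. standard Gaussian entries, $W\sim\mathcal N(0,\sigma^2I)$ with known $\sigma>0$, and $\beta$ is uniform on the unit sphere. The three are independent. Drawing $\beta$ at random prevents a partition rule from having $\beta$ built into it. Put
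$$\xi=\frac1{1+\sigma^2},\qquad A=\frac X{\sqrt p},\qquad y=\frac Y{\sqrt p},\qquad w=\frac W{\sqrt p},\qquad K=AA^T.$$

Throughout, $p/n\to\gamma$, the batch size $b=b_n$ divides $n$, and $2\le b=o(n)$. Thus $m\to\infty$. Until Section 8 we assume $\gamma>1$.

Call a matrix *regular* if its singular values lie in $[\kappa,L]$, where $\kappa=|1-\gamma^{-1/2}|/2$ and $L=2+\gamma^{-1/2}$. By (F1), $A$ is regular w.h.p.

### 4.1 Reference Estimators

Let $g=A^Ty$. The minimum-norm estimator, the matched filter and the optimally tuned ridge estimator are
$$\mu=A^TK^{-1}y,\qquad h=\frac{\|y\|^2}{\|g\|^2}\,g,\qquad \hat\beta_{\rm R}=A^T(K+\sigma^2I)^{-1}y.$$
Since $\langle g,\mu\rangle=\|y\|^2$, the vector $h$ is the projection of $\mu$ onto $\mathbb Rg$.

Let $\nu$ be the Marchenko–Pastur law of ratio $1/\gamma$, which is the limiting spectral law of $K$ [10]. For continuous $\phi$ on $(0,\infty)$,
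$$y^T\phi(K)y\to\frac1\gamma\int(x+\sigma^2)\phi(x)\,d\nu,\qquad \beta^TA^T\phi(K)y\to\frac1\gamma\int x\phi(x)\,d\nu.\tag{1}$$
Indeed, given a regular $A$, the means of these forms are the corresponding normalized traces and their variances are $O(1/p)$.

The moments of $\nu$ of orders $-1,1,2$ are $\gamma/(\gamma-1)$, $1$ and $1+1/\gamma$. Also,
$$q_{\rm R}:=\frac1\gamma\int\frac{x}{x+\sigma^2}\,d\nu$$
is the smaller root of $q^2-(\xi^{-1}+\gamma^{-1})q+\gamma^{-1}=0$. The limiting risk of $\hat\beta_{\rm R}$ is $1-q_{\rm R}$, which is optimal among all estimators [11].

## 5 Batch Minimum-Norm Estimation with a Chosen Partition

Given $\pi$, put $a_j=(A_jA_j^T)^{-1}y_j$, so that $A_j^Ta_j$ is the minimum-norm solution of batch $j$. The BMN estimator $\hat\beta_\pi$ of [1] is the shortest $\theta$ satisfying
$$\langle a_j,\,y_j-A_j\theta\rangle=0,\qquad j=1,\dots,m.\tag{2}$$
Fix $t>0$ and define the loss
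$$\ell(\pi)=\|t\hat\beta_\pi-\beta\|^2.$$
The choice $t=1$ gives BMN, and $t=\xi$ gives the asymptotic form of SBMN.

A *data rule* chooses $\pi$ as a function of $(X,Y)$ and private randomness, and its risk is $\mathbb E\ell(\pi)$. The rule is *blind* if it ignores $X$ or ignores $Y$.

Since $\mu$ satisfies (2), we have $\|\hat\beta_\pi\|\le\|\mu\|$ for every $\pi$. By (1), $\|\mu\|^2$ converges to the limit of its mean $n/p+\sigma^2n/(p-n-1)$, so it is uniformly integrable. It therefore suffices to prove statements about the risk in probability.

The next lemma is the usual stability estimate for Galerkin projections.

**Lemma 1.** *Let $V\subset\mathbb R^n$ be a subspace with projection $P$. Suppose that $\|A\|_{op}\le L$ and that $\|A^Tx\|\ge\kappa_0\|x\|$ on $V$, with $\kappa_0>0$. There is a unique $c_V\in V$ with $P(y-Kc_V)=0$, and for every $c\in\mathbb R^n$,*
$$\|c_V-c\|\le C(\kappa_0,L)\,\big(\|(I-P)c\|+\|P(y-Kc)\|\big).$$

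*Proof.* See the Appendix. ∎

In this notation $\hat\beta_\pi=A^Tc_{V_\pi(a)}$. Following [1], we compare it with the *clean* estimator $\theta^\circ_\pi=A^Tc_{V_\pi(y)}$, in which $y$ replaces $a$. Here the comparison must be uniform over partitions.

Apply (F1) with $s^2=4b\log(3m)$ to each of the $\binom nb\le(3m)^b$ possible batches. W.h.p., every batch of every partition then satisfies $\|a_j-y_j\|\le\delta_n\|y_j\|$, where $\delta_n=C\sqrt{\log(3m)/m}\to0$. Projections onto two lines differ in operator norm by the sine of the angle between them. Hence, w.h.p.,
$$\max_\pi\|P_a-P_y\|_{op}\le\delta_n.\tag{3}$$
Now apply Lemma 1 with $V=V_\pi(a)$ and $c=c_{V_\pi(y)}$, whose norm is at most $\|y\|/\kappa^2$. This gives
$$\max_\pi\|\hat\beta_\pi-\theta^\circ_\pi\|\to0.\tag{4}$$

## 6 Main Result

Define
$$\mathcal S=\{\theta\in\operatorname{row}(A):\ \langle y,y-A\theta\rangle=0,\ \ \langle\theta,\mu-\theta\rangle=0\}.$$
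The first constraint says that $\theta-h\perp g$. Given this, the second says that $\langle\theta-h,\mu-\theta\rangle=0$. Thus $\mathcal S$ is an $(n-2)$-dimensional sphere with diameter $[h,\mu]$. By (1), its radius converges to $\rho$, where
$$4\rho^2=\frac{\gamma-\xi}{\gamma\xi(\gamma-1)}-\frac1{\xi(\gamma+\xi)}=\frac{\gamma-\xi^2}{\gamma\xi(\gamma-1)(\gamma+\xi)}.\tag{5}$$
The two terms in the middle are the limits of $\|\mu\|^2$ and $\|h\|^2$.

An *invariant target* is a vector $\theta=\theta(A,y,\omega)\in\mathbb R^p$ that is unchanged when $(A,y)$ is replaced by $(OA,Oy)$, for any orthogonal $O$. Here $\omega$ is auxiliary information, possibly including $\beta$, such that $(\beta,\omega)$ is independent of $(X,W)$. Every function of $X^TX$, $X^TY$, $\|Y\|$ and $\beta$ is an invariant target. So is a uniformly random point of $\mathcal S$.

**Theorem 1.** *Let $\gamma>1$.*

1. *$\max_\pi\operatorname{dist}(\hat\beta_\pi,\mathcal S)\to0$.*
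2. *For every invariant target $\theta\in\mathcal S$ there is a partition $\pi$ with $\|\hat\beta_\pi-\theta\|\to0$. It is computed from $(X,Y,\theta)$ and private randomness by solving one $n\times n$ assignment problem.*

To state the extremal risks, put
$$R_\pm(q)=1-q+\frac{(t-\xi)^2}{\xi(\gamma+\xi)}+\left(\sqrt{q-\frac{\xi(\gamma+t)}{\gamma(\gamma+\xi)}+t^2\rho^2}\ \pm\ t\rho\right)^{2}.$$

**Theorem 2.** *Let $\gamma>1$. Over all data rules,*
$$\inf\mathbb E\ell(\pi)\to R_-(q_{\rm R}),\qquad \sup\mathbb E\ell(\pi)\to R_+(q_{\rm R}).$$
*For an oracle that knows $\beta$,*
$$\mathbb E\min_\pi\ell(\pi)\to R_-(1/\gamma),\qquad \mathbb E\max_\pi\ell(\pi)\to R_+(1/\gamma).$$
*All four limits are attained by the assignment rule of Theorem 1.*

**Theorem 3.** *Let $\gamma>1$. Every sequence of blind rules has risk $R_0(b)+o(1)$, where*
$$R_0(b)=1+\frac{tb}{\gamma b+(b-1)\xi}\left(\frac t\xi\cdot\frac{\gamma b-\xi}{\gamma b-1}-2\right).$$
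*Moreover, there is $\eta=\eta(\gamma,\xi,t)>0$ such that, for all $b\ge2$,*
$$R_-(q_{\rm R})+\eta\le R_0(b)\le R_+(q_{\rm R})-\eta.$$

**Corollary 1.** *Let $\gamma>1$. There is $\eta'>0$ such that, for any deterministic unit vector $u\in\mathbb R^p$, some data rule has risk $R_0(b)+o(1)$ and satisfies $\langle u,\hat\beta_\pi\rangle\ge\eta'$ w.h.p.*

At the test point $\sqrt p\,u$, whose true response is $O_P(1)$, this rule produces a prediction of order $\sqrt p$.

We briefly outline the proofs. A point $A^Tc$ is the clean estimate exactly when, on each batch, $c$ is parallel to $y$ and the residual $y-Kc$ is orthogonal to $y$. Summing over batches gives the two equations of $\mathcal S$. Conversely, rotational invariance and these two equations make the residual behave like a Gaussian vector independent of $(y,c)$. We can then group samples that have nearly equal values of $(y,c)$ and whose residuals nearly cancel. This proves Theorem 1, and Theorem 2 reduces to finding the nearest and farthest points of a sphere. For Theorem 3, we show that every row permutation of $A$ is close to a typical matrix, and that the difference is large in too few directions to affect the estimate.

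### 6.1 Best and Worst Orders: Discussion

The following table evaluates the formulas at $\gamma=1.5$ and $\xi=0.7$. Here ridge regression has risk $0.609$ and minimum-norm interpolation has risk $1.190$.

| | Best oracle | Best data rule | Blind, $b=2$ | Blind, $b\to\infty$ | Worst data rule | Worst oracle |
|---|---|---|---|---|---|---|
| BMN | 0.408 | 0.702 | 0.807 | 0.740 | 1.229 | 1.523 |
| SBMN | 0.385 | 0.631 | 0.678 | 0.682 | 0.864 | 1.110 |

As $\gamma\downarrow1$, the blind risk stays bounded, whereas (5) gives
$$R_+(q_{\rm R})\sim t^2\,\frac{1-\xi}{\xi(\gamma-1)}.$$
For $t=1$ this is the pole of the minimum-norm risk, with the same constant.

In the other direction, the best data rule for SBMN has excess risk over ridge regression equal to
$$\left(\xi\rho-\sqrt{\xi^2\rho^2+q_{\rm R}-\xi/\gamma}\right)^2.$$
This is positive, because $q_{\rm R}<\xi/\gamma$ by Jensen's inequality. It vanishes as $\gamma\downarrow1$.

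## 7 Proof of Main Result

### 7.1 Steering the Estimator

The key lemma involves no regression.

**Lemma 2.** *Let $F=[f^1,f^2,f^3]$ be a uniformly random orthonormal frame in $\mathbb R^n$. By solving an assignment problem that depends on $F$ and private randomness, one obtains a partition for which*
$$\|(I-P_{f^1})f^2\|+\|P_{f^1}f^3\|\to0.$$

We first use it to prove the theorem.

*Proof of Theorem 1.* Let $c=c_{V_\pi(y)}$. The residual $y-Kc=A(\mu-\theta_\pi^\circ)$ is orthogonal to $V_\pi(y)$, which contains both $y$ and $c$. These two orthogonality relations are the equations defining $\mathcal S$. Hence $\theta^\circ_\pi\in\mathcal S$ for every $\pi$, and (4) proves part 1.

For part 2, put $c=K^{-1}A\theta$ and $e=y-Kc$. Then $A^Tc=\theta$, both $c$ and $e$ have norm $O_P(1)$, and $\theta\in\mathcal S$ gives
$$\langle y,e\rangle=\langle c,e\rangle=0.\tag{6}$$
Let $f^1=y/\|y\|$, let $f^2$ be the normalized component of $c$ orthogonal to $y$, and let $f^3=e/\|e\|$. If a vector to be normalized vanishes, complete the frame uniformly at random. By (6), the frame $F$ is orthonormal.

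Replacing $(A,y)$ by $(OA,Oy)$ preserves its joint law with $\omega$, and replaces $(y,c,e)$ by $(Oy,Oc,Oe)$. Therefore $F$ is uniform. Choose $\pi$ by Lemma 2. Since $P_{f^1}=P_y$, that lemma and (3) give
$$\|(I-P_a)c\|+\|P_ae\|\to0.\tag{7}$$
Lemma 1 now yields $\|\hat\beta_\pi-\theta\|\to0$. ∎

To prove Lemma 2 we need continuity of $u\mapsto P_u$, which can fail on batches where $u_j$ is small. We measure the contribution of those batches by
$$\tau_\Lambda(z,u)^2=\sum_{j=1}^m\|z_j\|^2\,\mathbf 1\big(\|z_j\|>\Lambda\|u_j\|\big).$$

**Lemma 3.** *Fix a partition.*

1. *For all $u,u',z\in\mathbb R^n$ and $\Lambda\ge1$, we have $\|(P_u-P_{u'})z\|\le\Lambda\|u-u'\|+\tau_\Lambda(z,u)$.*
2. *Let $u$ and $z$ be random. Suppose that $\Pr(m\|u_j\|^2\le s)\le C\sqrt s$ for all $j$ and $s>0$, and that $\sum_j\|z_j\|^4=O_P(1/m)$. Then $\tau_{\Lambda_n}(z,u)\to0$ for every deterministic sequence $\Lambda_n\to\infty$.*

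*Proof.* See the Appendix. ∎

*Proof of Lemma 2.* Draw independent standard Gaussians $\alpha_j,\alpha_j',z_{ji}$ for $j\le m$ and $i\le b$, and let $\bar z_j=b^{-1}\sum_iz_{ji}$. Define the *template* $U=[u^1,u^2,u^3]$ to be the $n\times3$ matrix whose $i$th row in batch $j$ is
$$\frac1{\sqrt n}\left(\alpha_j,\ \alpha'_j,\ \sqrt{\tfrac b{b-1}}\,(z_{ji}-\bar z_j)\right).$$
The third coordinate is the classical coupling of $b$ standard Gaussians with zero sum, an instance of complete mixability [12]. Within each batch, $u^1$ and $u^2$ are constant and $u^3$ sums to zero. Thus, almost surely,
$$P_{u^1}u^2=u^2,\qquad P_{u^1}u^3=0.\tag{8}$$

Each row of $\sqrt n\,U$ has law $\mathcal N(0,I_3)$, and different batches are independent. The row average of any square-integrable function therefore has the Gaussian mean and variance $O(1/m)$. By (F3), the empirical law of these rows converges to $\mathcal N(0,I_3)$ in $\mathcal W_2$.

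The same holds for the rows of $\sqrt n\,F$. Indeed, $F$ has the law of $Z(Z^TZ)^{-1/2}$ for an $n\times3$ standard Gaussian matrix $Z$, and $Z^TZ/n\to I_3$.

Match the rows of $F$ to those of $U$ so as to minimize the total squared distance, and put each sample in the batch of its partner. After relabeling the samples, (F3) gives $\|F-U\|_F\to0$. Choose $\Lambda_n\to\infty$ slowly enough that $\Lambda_n\|F-U\|_F\to0$.

We have $m\|u^1_j\|^2=\alpha_j^2$, and Jensen's inequality gives $\mathbb E\|u_j^k\|^4\le3/m^2$. Lemma 3 therefore shows that $\|(P_{u^1}-P_{f^1})u^k\|\to0$ for $k=2,3$. Combining this with (8) and $\|f^k-u^k\|\to0$ proves the lemma. ∎

### 7.2 The Extremal Risks

For any estimate computed from the data, the parameter can be replaced by the ridge estimate in inner products.

**Lemma 4.** *Let $\gamma>0$. If $\theta$ is a function of $(X,Y)$ and private randomness, and $\|\theta\|=O_P(1)$, then $\langle\theta,\beta-\hat\beta_{\rm R}\rangle\to0$.*

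*Proof.* See the Appendix. ∎

*Proof of Theorem 2.* For data rules, let $v=\hat\beta_{\rm R}$ and $q=q_{\rm R}$. For the oracle, let $v$ be the projection of $\beta$ onto $\operatorname{row}(A)$ and $q=1/\gamma$. In both cases
$$\ell(\pi)=1-\|v\|^2+\|t\hat\beta_\pi-v\|^2+o_P(1).\tag{9}$$
For data rules this follows from Lemma 4, and for the oracle it holds with no error term. In both cases, also,
$$\|v\|^2\to q,\qquad\langle v,g\rangle\to1/\gamma,\qquad\langle v,\mu\rangle\to1/\gamma.$$
These limits follow from (1), except for the oracle's $\|v\|^2$, which is the squared projection of a uniform unit vector onto $n$ of $p$ dimensions.

Let $v'$ and $\mu'=\mu-h$ be the components of $v$ and $\mu$ orthogonal to $g$. Since $\langle h,g\rangle=\|y\|^2\to1/(\gamma\xi)$, we have $v=(\xi+o_P(1))h+v'$. It follows that
$$\|v'\|^2\to q-\frac\xi{\gamma+\xi},\qquad\langle v',\mu'\rangle\to\frac\xi{\gamma(\gamma+\xi)}.$$

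Put $r=\|\mu'\|/2\to\rho$ and $d=v'-t\mu'/2$. The points of $\mathcal S$ are $\theta=h+\mu'/2+rx$, where $x$ ranges over the unit vectors of $\operatorname{row}(A)\cap g^\perp$. For these points,
$$\|t\theta-v\|^2=(t-\xi)^2\|h\|^2+\|trx-d\|^2+o_P(1),\tag{10}$$
where the error term does not depend on $x$. The second term has minimum $(\|d\|-tr)^2$ at $x=d/\|d\|$ and maximum $(\|d\|+tr)^2$ at $x=-d/\|d\|$. If $d=0$, every point is extremal and we take $\theta=h$. Furthermore,
$$\|d\|^2\to q-\frac{\xi(\gamma+t)}{\gamma(\gamma+\xi)}+t^2\rho^2.$$

By (9) and part 1 of Theorem 1, every sequence of rules satisfies
$$R_-(q)-o_P(1)\le\ell(\pi)\le R_+(q)+o_P(1).$$
The minimizer $\theta_-$ and the maximizer $\theta_+$ are invariant targets, and they are functions of the data when $v=\hat\beta_{\rm R}$. By part 2 of Theorem 1, both bounds are attained. ∎

### 7.3 Blind Rules

We prove Theorem 3 in three parts. By (4), we may work with the clean estimator.

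*Proof for rules that ignore $X$.* We use the Sherman–Morrison decomposition from [1]. Rotate so that $\beta$ is the first coordinate vector, and write $A=[u,Z]$. Then
$$u=\xi y+\sqrt{(1-\xi)/p}\;z,$$
where $z$ is standard Gaussian, and $(y,\pi)$, $z$ and $Z$ are independent.

Let $S$ be an $m\times n$ matrix, determined by $(y,\pi)$, whose rows form an orthonormal basis of $V_\pi(y)$. Put $\tilde y=Sy$ and $\tilde u=Su$. Since $y\in V_\pi(y)$, up to $o_P(1)$ we have
$$\|\tilde y\|^2=\frac1{\gamma\xi},\qquad\langle\tilde u,\tilde y\rangle=\frac1\gamma,\qquad\|\tilde u\|^2=\frac\xi\gamma+\frac{1-\xi}{\gamma b}.$$

The inverse Wishart matrix $N=(SZZ^TS^T)^{-1}$ is independent of $(\tilde u,\tilde y)$, and for fixed $x$ the form $x^TNx$ has the law of $p\|x\|^2/\chi^2_{p-m}$. By polarization, $N$ acts in the forms below as the scalar $\gamma b/(\gamma b-1)$, up to $o_P(1)$. Hence
$$\langle\theta_\pi^\circ,\beta\rangle=\frac{\tilde u^TN\tilde y}{1+\tilde u^TN\tilde u}=\frac b{\gamma b+(b-1)\xi}+o_P(1),$$
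$$\|\theta_\pi^\circ\|^2=\tilde y^TN\tilde y-\frac{(\tilde u^TN\tilde y)^2}{1+\tilde u^TN\tilde u}=\frac b{\gamma b+(b-1)\xi}\cdot\frac{\gamma b-\xi}{\xi(\gamma b-1)}+o_P(1).$$
Thus $\ell(\pi)=R_0(b)+o_P(1)$. This covers fixed partitions in particular. ∎

A rule that sees $X$ destroys the Wishart structure, so it needs a different argument. Let $\pi_0$ be the partition into consecutive batches. For a full-rank $n\times p$ matrix $G$ and $\zeta=(\beta,w)$, write
$$y=G\beta+w,\qquad c=c_{V_{\pi_0}(y)},\qquad\theta=G^Tc,\qquad e=y-G\theta,$$
where $c$ is computed with $G$ in place of $A$. All four vectors are odd functions of $\zeta$. Put $\Lambda=\log n$ and $\tau=\tau_\Lambda(c,y)+\tau_\Lambda(e,y)$.

**Lemma 5.** *If $G=A$, then $\tau\to0$.*

*Proof.* See the Appendix. ∎

*Proof for rules that ignore $Y$.*

**Step 1: a perturbation bound.** Let $G$ and $G'=G+\Delta$ be regular, and use primes for the vectors built from $(G',\zeta')$. We have $P_yc=c$, $P_ye=0$, and
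$$y'-G'G'^Tc=e+(y'-y)-\Delta\theta-G'\Delta^Tc.$$
Apply Lemma 1 to the primed system with the candidate $c$, and use part 1 of Lemma 3. This gives
$$\|(c',\theta')-(c,\theta)\|\le C_1\big(\Lambda\|y'-y\|+\tau+\|\Delta\theta\|+\|\Delta^Tc\|\big),\tag{11}$$
where $C_1$ depends only on $\kappa$ and $L$.

**Step 2: every reordering is near a typical matrix.** By Lemma 5 and the previous part, there are $\varepsilon_n\to0$, with $\varepsilon_n\ge1/\log n$, such that for $G=A$ the conditions
$$\tau\le\varepsilon_n,\qquad\big|\|t\theta-\beta\|^2-R_0(b)\big|\le\varepsilon_n,\qquad\|y\|^2\le2/(\gamma\xi)$$
hold together with probability at least $1-\varepsilon_n^2$. For a given $G$, let $\Omega_G$ be the set of $\zeta$ that satisfy them. Let $\mathcal G$ be the set of regular $G$ with $\Pr(\zeta\in\Omega_G)\ge1-\varepsilon_n$. Markov's inequality gives $\Pr(A\in\mathcal G)\to1$.

Each fixed row permutation of $A$ has the same law as $A$, and $n!\exp(-p\log^2n/2)\to0$. By (F2) and a union bound, w.h.p. *every* row permutation of $A$ is within Frobenius distance $\log n$ of a matrix in $\mathcal G$.

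**Step 3: the solution avoids any given small subspace.** Fix $G\in\mathcal G$ and a unit vector $x\in\mathbb R^{n+p}$. Let
$$\mathcal B=\{\zeta\in\Omega_G:\ \langle x,(c,\theta)\rangle\ge C_1\varepsilon_n\}.$$
If $\zeta\in\mathcal B$ and $\zeta'\in-\mathcal B$, oddness makes the left side of (11), with $\Delta=0$, at least $2C_1\varepsilon_n$. Hence
$$(L+1)\|\zeta-\zeta'\|\ge\|y-y'\|\ge\varepsilon_n/\Lambda\ge1/\log^2n.$$
The sets $\mathcal B$ and $-\mathcal B$ have equal probability, so (F2) gives $\Pr(\mathcal B)\le2\exp(-p/(C\log^4n))$.

Now let $\mathcal L\subset\mathbb R^{n+p}$ be a fixed subspace of dimension at most $2\log^4n$. Its unit sphere has a $1/2$-net of size at most $5^{2\log^4n}$. By a union bound over the net,
$$\zeta\in\Omega_G\quad\text{and}\quad\|\operatorname{proj}_{\mathcal L}(c,\theta)\|\le2C_1\varepsilon_n\tag{12}$$
with probability $1-o(1)$, uniformly in $G\in\mathcal G$ and $\mathcal L$.

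**Step 4: conclusion.** Let $\pi$ ignore $Y$, and let the permutation matrix $\Pi$ carry $\pi$ to $\pi_0$. Condition on $(A,\pi)$. Then $\zeta=(\beta,\Pi w)$ still has the product law in (F2). By Step 2, w.h.p. $G'=\Pi A$ is regular and equals $G+\Delta$, with $G\in\mathcal G$ and $\|\Delta\|_F\le\log n$. Neither $G$ nor $\Delta$ depends on $\zeta$.

We have $\|\Delta\|_{op}\le2L$, and at most $\log^4n$ singular values of $\Delta$ exceed $1/\log n$. Let $\mathcal L$ be the product of the corresponding left and right singular spaces. On the event (12),
$$\|\Delta\theta\|+\|\Delta^Tc\|\le C\varepsilon_n.$$
Apply (11) with $\zeta'=\zeta$. Then $y'-y=\Delta\beta$, and $\mathbb E\|\Delta\beta\|^2\le\log^2n/p$. All four terms on the right of (11) therefore tend to zero. Since $\theta'=\theta_\pi^\circ$ and $\zeta\in\Omega_G$, we get $\ell(\pi)=R_0(b)+o_P(1)$. ∎

*Proof of the strict inequalities.* Use the notation of Section 7.2 with $v=\hat\beta_{\rm R}$. The functions $1$, $1/x$ and $1/(x+\sigma^2)$ are linearly independent on the support of $\nu$. By (1), the vectors
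$$y,\qquad K^{-1}y,\qquad(K+\sigma^2I)^{-1}y$$
have a nonsingular limiting Gram matrix, and so do their images $g,\mu,\hat\beta_{\rm R}$ under $A^T$.

It follows that $\|d\|$ has a positive limit. Each of $\theta_\pm$ is a linear combination of $g,\mu,\hat\beta_{\rm R}$ in which the last coefficient has modulus $r/\|d\|$. Thus $c_\pm=K^{-1}A\theta_\pm$ is w.h.p. at distance at least $\eta_1$ from $\mathbb Ry$, for some $\eta_1=\eta_1(\gamma,\xi,t)>0$.

Given $y$, the component of $c_\pm$ orthogonal to $y$ has a uniform direction. The space $V_{\pi_0}(y)$ contains $y$ and has dimension at most $n/2$. Hence $\operatorname{dist}(c_\pm,V_{\pi_0}(y))\ge\eta_1/2$ w.h.p., and so $\|\theta^\circ_{\pi_0}-\theta_\pm\|\ge\kappa\eta_1/2$. Finally, (10) shows that for $\theta\in\mathcal S$,
$$\big|\,\|t\theta-v\|^2-\|t\theta_\pm-v\|^2\big|=\frac{t\|d\|}{r}\,\|\theta-\theta_\pm\|^2.$$
Taking $\theta=\theta_{\pi_0}^\circ$ and using (9) gives a positive gap that does not depend on $b$. ∎

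*Proof of Corollary 1.* Let $\tilde u$ be the normalized projection of $u$ onto $\operatorname{row}(A)\cap\{g,\mu,\hat\beta_{\rm R}\}^\perp$. Steer to the point $\theta\in\mathcal S$ given by
$$x=\cos\varphi\;d/\|d\|+\sin\varphi\;\tilde u,\qquad\varphi\in[0,\pi].$$
By (9) and (10), the limiting risk is affine in $\cos\varphi$ and ranges from $R_-(q_{\rm R})$ to $R_+(q_{\rm R})$. Choose $\varphi$ so that it equals $R_0(b)$. By Theorem 3, $\sin\varphi$ is bounded away from zero.

The model is invariant under rotations of $\mathbb R^p$. Therefore $u$ is asymptotically orthogonal to $\operatorname{span}(g,\mu,\hat\beta_{\rm R})$, and its projection onto $\operatorname{row}(A)$ has squared norm tending to $1/\gamma$. Hence $\langle u,\theta\rangle=\rho\sin\varphi/\sqrt\gamma+o_P(1)$. ∎

## 8 Steering Below the Interpolation Point

Now let $\gamma<1$ and $\liminf\gamma b>1$. There are more samples than parameters, but fewer summaries than parameters. The system (2) is almost surely solvable for every $\pi$, because given $\beta$ the $m<p$ summaries have independent, rotationally invariant components in $\beta^\perp$. In this regime the quadratic constraint in $\mathcal S$ disappears.

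**Theorem 4.** *Let $\gamma<1$ and $\liminf\gamma b>1$.*

1. *$\max_\pi|\langle y,y-A\hat\beta_\pi\rangle|/(1+\|\hat\beta_\pi\|)\to0$.*
2. *Let $\theta$ be an invariant target with $\|\theta\|=O_P(1)$ and $\langle y,y-A\theta\rangle\to0$. There is a partition, computed from $(X,Y,\theta)$ and private randomness by one assignment problem, with $\|\hat\beta_\pi-\theta\|\to0$.*

We have $\|y\|^2\to1/(\gamma\xi)$ and $\langle g,\beta\rangle\to1/\gamma$. Together with Lemma 4, this shows that part 2 applies to the following targets.

- For $\theta=\hat\beta_{\rm R}/\xi$, we obtain a data rule with $\|\xi\hat\beta_\pi-\hat\beta_{\rm R}\|\to0$. Thus reordering turns SBMN into optimally tuned ridge regression.
- Adding $Mu$ to this target, with $u$ an independent uniform unit vector, gives a data rule whose loss is at least $t^2M^2-o_P(1)$. The constant $M$ is arbitrary.
- For $\theta=\beta/\xi$, we obtain an oracle order under which the loss of SBMN tends to zero despite the noise.

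*Proof.* The bound (3) remains valid for $\gamma<1$. Part 1 follows from it, because $P_yy=y$ and $P_a(y-A\hat\beta_\pi)=0$.

For part 2, fix $\varepsilon>0$ and an independent uniform unit vector $u\in\mathbb R^p$. Put $\theta_\varepsilon=\theta+\varepsilon u+sg$, with the scalar $s$ chosen so that $e=y-A\theta_\varepsilon$ is orthogonal to $y$. Since $\|g\|\ge\langle g,\beta\rangle\to1/\gamma$, we have $s\to0$. Also,
$$\operatorname{dist}(\theta_\varepsilon,\mathbb Rg)\ge\varepsilon\operatorname{dist}(u,\operatorname{span}(\theta,g))\to\varepsilon.\tag{13}$$

Let $z$ be the projection of $y$ onto $\ker A^T$. Then $\langle z,e\rangle=\|z\|^2\to\sigma^2(1/\gamma-1)>0$. Define
$$c_0=A(A^TA)^{-1}\theta_\varepsilon,\qquad c=c_0-\frac{\langle c_0,e\rangle}{\|z\|^2}\,z.$$
We have $A^Tc=\theta_\varepsilon$ and $\|c\|=O_P(1)$, and (6) holds. Replacing $(A,y)$ by $(OA,Oy)$ replaces $c$ by $Oc$. We may therefore build $F$ and $\pi$ exactly as in Section 7.1, and (7) holds.

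To apply Lemma 1 we need a lower bound for $A^T$ on $V_\pi(a)$. This is no longer automatic, since $A^T$ has a kernel and $\pi$ depends on $A$. Let
$$\mathcal F=\operatorname{span}(f^1,f^2,f^3),\qquad\mathcal E=\operatorname{range}(A)\cap\mathcal F^\perp,\qquad\mathcal H=\operatorname{proj}_{\mathcal F^\perp}V_\pi(y).$$
Then $\dim\mathcal E\ge p-3$ and $\dim\mathcal H\le m$.

Condition on $F$ and the template. This fixes $\mathcal H$, while the law of $\mathcal E$ remains invariant under rotations of $\mathcal F^\perp$. Given the dimensions, the relative position of the two spaces has the same law as when $\mathcal E$ is a coordinate subspace and $\mathcal H$ is the column span of a Gaussian matrix. Applying (F1) to that matrix and to its first $\dim\mathcal E$ rows gives
$$\min_{x\in\mathcal H,\ \|x\|=1}\|\operatorname{proj}_{\mathcal E}x\|\ge\frac{\sqrt p-\sqrt m}{\sqrt n+\sqrt m}-o_P(1).\tag{14}$$
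The fraction is bounded away from zero because $\liminf\gamma b>1$.

Write a unit vector $x\in V_\pi(y)$ as $x=x'+\alpha f^3+x''$, with $x'\in\operatorname{span}(f^1,f^2)$ and $x''\in\mathcal H$. The following three bounds hold uniformly in $x$.

- By Lemma 2, $|\alpha|\le\|P_yf^3\|\to0$.
- We have $\|\operatorname{proj}_{\mathcal E}x''\|=\|\operatorname{proj}_{\mathcal E}x\|\le\|A^Tx\|/\kappa$. By (14), $\|x''\|\le O_P(1)\|A^Tx\|$.
- The map $A^T$ sends $y$ to $g$ and $c$ to $\theta_\varepsilon$. By (13), $\|x'\|\le O_P(1)\|A^Tx'\|\le O_P(1)\big(\|A^Tx\|+\|x''\|+|\alpha|\big)$.

Adding these gives $1\le O_P(1)\|A^Tx\|+o_P(1)$. So the least singular value of $A^T$ on $V_\pi(y)$ is bounded away from zero in probability, and by (3) the same holds on $V_\pi(a)$.

Lemma 1 and (7) now give $\|\hat\beta_\pi-\theta_\varepsilon\|\to0$ for each fixed $\varepsilon$. Letting $\varepsilon=\varepsilon_n\to0$ sufficiently slowly completes the proof. ∎

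## 9 Discussion

The stabilization found in [1] depends on how the batches are formed. For $\gamma>1$ it survives any choice of partition made from the features alone or from the labels alone. Once both are available, the range of attainable risks is determined by a sphere that does not depend on the batch size.

The best order does not save computation, since our rule computes the ridge estimate before it forms the batches. The results describe the limits of the estimator and its exposure to whoever controls the order. Part 2 of Theorem 1 holds for each invariant target, and does not assert that all points of $\mathcal S$ are reachable simultaneously. Theorem 4 is a statement in probability. We give no convergence rates and do not treat $\gamma=1$.

Two extensions seem to need new ideas. With a bounded number of batches there are only exponentially many partitions, and the template in Lemma 2 no longer approaches the Gaussian law. With non-Gaussian features the frame $F$ is no longer uniform, so cancellation of residuals within batches may impose further constraints on the estimate.

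## Appendix: Additional Proofs

*Proof of Lemma 1.* The form $K$ is positive definite on $V$, which gives existence and uniqueness. Put $x=c_V-Pc\in V$. Then
$$\kappa_0^2\|x\|^2\le\langle x,Kx\rangle=\langle x,y-Kc\rangle+\langle x,K(I-P)c\rangle.$$
Hence $\|x\|\le\kappa_0^{-2}\big(\|P(y-Kc)\|+L^2\|(I-P)c\|\big)$. Finally, $\|c_V-c\|\le\|x\|+\|(I-P)c\|$. ∎

*Proof of Lemma 3.* On batch $j$, the difference $P_u-P_{u'}$ has operator norm at most $1$. If $u_j\ne0$, its norm is also at most $\|u_j-u_j'\|/\|u_j\|$. Use the first bound when $\|z_j\|>\Lambda\|u_j\|$ and the second on the remaining batches with $z_j\neq0$. This proves part 1.

For part 2, let $J$ be the number of batches with $\|z_j\|>\Lambda_n\|u_j\|$. Each such batch has either $\|z_j\|^2>\Lambda_n/m$ or $m\|u_j\|^2<1/\Lambda_n$. There are $O_P(m/\Lambda_n^2)$ batches of the first kind and $O_P(m/\sqrt{\Lambda_n})$ of the second. Thus $J=o_P(m)$. By Cauchy–Schwarz,
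$$\tau_{\Lambda_n}(z,u)^4\le J\sum_j\|z_j\|^4\to0.\qquad∎$$

*Proof of Lemma 4.* By rescaling, we may assume $\|\theta\|\le1$. In the spirit of [11], we compare with a Gaussian prior. Replace the parameter by $s\beta\sim\mathcal N(0,I/p)$, where the radius $s$ is independent of $\beta$. The posterior is then Gaussian, with mean $\hat\beta_{\rm R}$ and covariance at most $I/p$. In this model,
$$\Pr\big(|\langle\theta,s\beta-\hat\beta_{\rm R}\rangle|>\varepsilon\big)\le2\exp(-p\varepsilon^2/2).$$

The event $|s-1|\le1/p$ has probability of order $p^{-1/2}$, so the probability above still tends to zero after conditioning on this event. For each such $s$, the law of $(\beta,X,Y)$ has relative entropy $n(s-1)^2/(2\sigma^2)=O(1/p)$ with respect to our model. Pinsker's inequality transfers the conclusion, and replacing $s\beta$ by $\beta$ changes the inner product by at most $1/p$. ∎

*Proof of Lemma 5.* We check the hypotheses of part 2 of Lemma 3. The variable $m\|y_j\|^2$ has the law of $\frac{n}{p\xi}\chi_b^2/b$. Its second moment is bounded, so $\sum_j\|y_j\|^4=O_P(1/m)$. The Chernoff bound $\Pr(\chi_b^2/b\le s)\le(3s)^{b/2}$, for $s\le1/3$, gives the small-ball condition.

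Put $V=V_{\pi_0}(y)$ and condition on $(\beta,y)$. Any orthogonal $O$ with $Oy=y$ and $OV=V$ preserves the conditional law of $A$, and sends $(c,e)$ to $(Oc,Oe)$. Therefore the component of $c$ orthogonal to $y$ has a uniform direction in $V\cap y^\perp$, and $e$ has a uniform direction in $V^\perp$. Both have norm $O_P(1)$. The remaining component of $c$ is $O_P(1)$ times $y$.

Let $z$ be a uniform unit vector in a $k$-dimensional subspace with projection $Q$. Its $i$th coordinate has fourth moment at most $3Q_{ii}^2/k^2$. By Minkowski's inequality,
$$\mathbb E\|z_j\|^4\le3\Big(\frac1k\sum_{i\in\text{batch }j}Q_{ii}\Big)^2.$$
For $V\cap y^\perp$, the sum is at most $1$ and $k=m-1$. For $V^\perp$, the sum is $b-1$ and $k=m(b-1)$. In both cases the bound is $O(1/m^2)$. Hence $\sum_j(\|c_j\|^4+\|e_j\|^4)=O_P(1/m)$, and Lemma 3 applies. ∎
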